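# Bias-Span-Constrained Exploration-Exploitation When Only One Policy Is Markov

Claude

*Autonomous unpublished manuscript*

## Abstract

We present SCOUT, a polynomial-time algorithm for reinforcement learning without resets whose guarantee involves a single unknown policy. This policy must induce a Markov reward process with bias span at most a known constant $c$. *All other actions may be controlled by an adaptive adversary*, and the state space may be infinite and unknown. We prove a regret bound of $\widetilde O(\sqrt{cKT})$ at every horizon $T$, where $K=\sum_s(|\mathcal A_s|-1)$ counts the alternatives offered by the visited states. Fruit et al. (2018) obtained $\widetilde O(c\sqrt{\Gamma SAT})$ for SCAL, and later work reached $\widetilde O(\sqrt{cSAT}+c\Gamma SA)$. Both results require every state-action pair to be Markov, and both grow with the number of states. Finally, we show that our rate is optimal up to logarithms for every family of action sets, even among ordinary MDPs.

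## 1. Introduction

An agent that learns along one trajectory cannot undo its mistakes, so a regret guarantee needs some bound on the cost of recovering from them. Jaksch et al. (2010) use the diameter of the Markov decision process (MDP). Bartlett and Tewari (2009) use the span of the optimal bias, which can be much smaller.

Fruit et al. (2018) made the second approach tractable. Consider a weakly communicating MDP with $S$ states, $A$ actions and at most $\Gamma$ successors per pair. Given a bound $c$ on the span, their algorithm SCAL has regret $\widetilde O(c\sqrt{\Gamma SAT})$. Zhang and Ji (2019) reached the minimax leading term $\sqrt{cSAT}$, and Boone and Zhang (2024) did so efficiently and without knowing $c$. The sharpest published bound we know is due to Zamir et al. (2026). It is variance-dependent and reads $\widetilde O(\sqrt{cSAT}+c\Gamma SA)$ in the worst case.

These results assume that the whole environment is Markov, although the span is a property of one policy. They also pay for every state, although no mistake can be made where there is no choice. Existing relaxations lose the minimax rate or need further assumptions. Lim et al. (2013) let unknown pairs behave adversarially within known uncertainty sets, with bounds of the UCRL type. Wei et al. (2017) study stochastic games with observed opponent actions, obtaining $\sqrt T$ regret under ergodicity and $T^{2/3}$ under a diameter bound. Appel and Kosoy (2025) and Liu et al. (2026) allow a hidden adversary at every pair, but their results are episodic and at least linear in $S$. Fruit and Lazaric (2017) skip forced moves using semi-Markov models, with bounds involving a diameter and the holding times.

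In this paper, we remove both restrictions at only a logarithmic price. We assume that one policy is Markov with span at most $c$, assume nothing about other actions, and prove regret $\widetilde O(\sqrt{cKT})$ (Thm. 7). Here $K\le S(A-1)$, and $K$ can stay bounded as $S\to\infty$. Thm. 8 gives a matching lower bound. Our setting has no true MDP whose optimal bias could serve as a reference in the analysis. The main step is instead a *deterministic* inequality, valid for every sequence of observations (Thm. 4).

Several ingredients come from earlier work:

- Testing whether a pair behaves stochastically is due to Lim et al. (2013).
- Abandoning optimistic promises that are not met appears in Maillard et al. (2013).
- Confidence sets along past value functions appear in Ayoub et al. (2020).
- Estimating differences of value functions follows Sidford et al. (2018) and Zhang et al. (2020).
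- Xu et al. (2021) skip states that offer no remaining choice, and Chen et al. (2024) learn without knowing the state space.
- Our update resembles the lifting of Brim et al. (2011), applied to a risk-sensitive inequality (Howard and Matheson, 1972).

## 2. Preliminaries

The state space $\mathcal S$ is countable. At time $t$ the agent observes $s_t$ and a finite action set $\mathcal A_{s_t}$, chooses $a_t$, and receives $r_t\in[0,1]$ and $s_{t+1}$. The law of $(r_t,s_{t+1})$ may depend arbitrarily on the history, including $a_t$, subject to the following condition. The agent knows only $c\ge1$ and a confidence level $\delta\in(0,1)$.

**Assumption 1.** *There exist a deterministic policy $\pi$, a kernel $p^\pi$, a number $g$ and a function $h:\mathcal S\to[0,c]$ such that:*

1. *whenever $a_t=\pi(s_t)$, the law of $(r_t,s_{t+1})$ given the history is $p^\pi(\cdot|s_t)$;*
2. *for all $s$, $\;g+h(s)\le\mathbb E_{p^\pi(\cdot|s)}[r+h(s')]$.*

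Letting $h(s)$ approach $\sup h$ shows that $g\le1$.

**Example 1.** A weakly communicating MDP with $sp\{h^*\}\le c$ satisfies Asm. 1 with $g=g^*$, by the optimality equation. This is the setting of SCAL. The assumption continues to hold after every action outside $\pi$ is handed to an adversary.

**Example 2.** In such an MDP with $A$ actions per state, suppose the agent observes only a label $\phi(s)\in\{1,\dots,m\}$. Suppose a policy attaining the optimality equation depends only on the label, as does the joint law of the reward and next label *under this policy*. Under other actions the labels need not be Markov. They still satisfy Asm. 1, with $g=g^*$ and $h(u)=\max_{\phi(s)=u}h^*(s)-\min h^*$.

**Learning problem.** We define the regret and the number of alternatives by
$$\Delta(T)=Tg-\sum_{t=1}^Tr_t,\qquad K_T=\max\Big\{1,\sum_{s\in\{s_1,\dots,s_T\}}(|\mathcal A_s|-1)\Big\},$$
where each distinct state is counted once.

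We write $P\psi$ for the mean of $\psi$ under $P$, and $\lesssim$ for inequality up to a numerical constant. We use Ville's inequality: a nonnegative supermartingale starting at most at $1$ ever reaches $u$ with probability at most $1/u$.

## 3. Optimistic Exploration-Exploitation

SCAL builds a set of plausible MDPs and maximizes the gain over it under the span constraint. Its analysis needs the model to predict the effect of whichever action is played. Under Asm. 1, this can fail for all but one action per state.

We therefore replace maximization by a weaker task. Given a *target* $\rho$, a procedure interacts with the environment and may at some point *reject* the target. We ask for two properties:

- Until it rejects, its shortfall $\sum_t(\rho-r_t)$ stays within a budget, whatever the environment does.
- If $\rho$ is slightly below $g$, it is unlikely to reject.

Secs. 4 and 5 construct such a procedure. Sec. 6 shows that searching for the right target costs only a constant factor.

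## 4. The Decision Problem

Fix a length $n=2^J\ge2$, a rate $0<\lambda\le1/(2c)$ and a target $\rho\in[0,1]$. Put
$$L=256\ln(n/\delta),\qquad \kappa=\frac1{360L^2},\qquad \varphi(\xi)=\xi-\kappa\xi^2 .$$
Then $J\le L$, and $0\le\varphi'\le2$ on $[-J-2,J+2]$.

The span bound turns a small margin in the target into an exponential inequality.

**Lemma 2.** *If $\rho\le g-2\lambda c$, then $w=1-\lambda h\in[1/2,1]$ satisfies $\mathbb E_{p^\pi(\cdot|s)}[e^{-\lambda(r-\rho)}w(s')]\le w(s)$ for all $s$.*

*Proof.* Since $e^{-\lambda(r-\rho)}\le1-\lambda(r-\rho)+\lambda^2$,
$$e^{-\lambda(r-\rho)}w(s')\le1-\lambda\big(r+h(s')-\rho\big)+2\lambda^2c .$$
The mean of the right side is at most $w(s)-\lambda(g-\rho-2\lambda c)$. ∎

Let $\mathcal D$ be the set of *decision states*, those with at least two actions. We add to $\mathcal D$ a dummy state that is never visited, and set $h=0$ there.

An *excursion* starts with a step in a decision state $s$ and ends on the next arrival in a decision state $s'$. Let $G$ be its sum of $r_t-\rho$. Its *outcome* is $o=(z,s')$, where $z$ is $\lambda G/L$ rounded up to a multiple of $1/n$ and clipped to $[-1,1]$. An excursion that never ends is assigned the outcome $(1,s)$.

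Forced moves agree with $\pi$. Hence, given the past, the outcome of $(s,\pi(s))$ always has the same law, which we denote by $P_s^*$.

For $v:\mathcal D\to[0,J]$, define the following functions of the outcome:
$$\xi_s^v(z,s')=z+v(s')-v(s),\qquad f_s^v=\varphi(\xi_s^v).$$

**Lemma 3.** *If $\rho\le g-2\lambda c$, then $h^\circ=-(\ln w)/L$ takes values in $[0,1]$, and $P_s^*f_s^{h^\circ}\ge-1/n$ at every decision state.*

The proof is in App. A. It needs no assumption on the lengths of excursions.

## 5. Testing a Target with ScTest

### 5.1 Values and confidence sets

ScTest (Fig. 1) plays one excursion per *round*. It maintains a nonincreasing value function $v$ and, for each pair $x=(s,a)$, a shrinking set $\mathcal P(x)$ of outcome laws. The soft barrier $F(u)=e^u/n$ takes the place of SCAL's span truncation.

> **Input:** $n,\lambda,\rho$.
>
> Set $v\equiv J$ and let each $\mathcal P(x)$ contain all laws. Play forced moves until a decision state is reached.
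>
> **For** rounds $i=0,\dots,n-1$, in the current decision state $\sigma_i=s$:
>
> 1. **While** no $a\in\mathcal A_s$ and $P\in\mathcal P(s,a)$ satisfy $Pf_s^v\ge F(v(s))-11/n$: **reject** if $v(s)=0$, and otherwise lower $v(s)$ by $1/n$.
> 2. For such $a$ and $P$, record $v_i=v$, $x_i=(s,a)$ and $\widetilde P_i=P$.
> 3. Play $a$, complete the excursion, and observe $o_i=(z_i,\sigma_{i+1})$.
> 4. Add the constraints (1) to $\mathcal P(x_i)$.
>
> **Safeguard:** **reject** as soon as the sum of $r_t-\rho$ over the current excursion, or over the initial forced moves, falls below $1-L/\lambda$.

*Figure 1. Algorithm ScTest.*

The constraints compare values at dyadic rounds. For $0\le j\le J$, let
$$\langle i\rangle_j=2^j\lfloor i/2^j\rfloor,\qquad d_{i,j}=v_{\langle i\rangle_j}-v_i\ge0 .$$
If $1\le\tau<n$ is an odd multiple of $2^j$, we call $j$ its *level* and put $I_\tau=[\tau,\tau+2^j)$ and $\tau^-=\tau-2^j$. For $i\in I_\tau$ we then have $\tau=\langle i\rangle_j$ and $\tau^-=\langle i\rangle_{j+1}$. We give $0$ the level $J$ and put $I_0=[0,n)$.

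For $y,y'\ge0$, let
$$\omega(y)=-\ln\big(1-e^{-y-1/n}\big),\qquad \chi(y,y')=\frac{e^{-y}(y'-y)^2}{y+y'+1/n}.$$
Because $-\ln(1-u)/u$ is increasing, $\omega(y)\le e^{-y}\omega(0)\le Le^{-y}$.

Finally, let $\Theta$ be the set of multiples of $1/n$ in $(0,2J]$, and let $[\cdot]_\theta$ denote clipping to $[-\theta,\theta]$.

**Definition 1.** The *tests* of $x=(s,a)$ are the following sequences $(\psi_i)$ of functions of the outcome. Each is zero in rounds with $x_i\ne x$ and satisfies $|\psi_i|\le M$. We abbreviate $f_\tau=f_s^{v_\tau}$.

| Test | One for each | $\psi_i(z,s')$ | $M$ |
|---|---|---|---|
| T1 | | $f_i$ | $4L$ |
| T2 | $j$ | $\omega(d_{i,j}(s))\,(f_{\langle i\rangle_j}-f_i)$ | $2L^2$ |
| T3 | $j$ | $\chi(d_{i,j}(s),d_{i,j}(s'))$ | $L$ |
| T4 | $\tau$ | $f_\tau\,\mathbf 1\{i\in I_\tau\}$ | $4L$ |
| T5 | $\tau\ge1,\ \theta\in\Theta$ | $[f_\tau-f_{\tau^-}]_\theta\,\mathbf 1\{i\in I_\tau\}$ | $\theta$ |

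After round $i$, the set $\mathcal P(x_i)$ keeps only those $P$ that satisfy, for each test of $x_i$,
$$\Big|\sum_{l\le i}\big(\psi_l(o_l)-P\psi_l\big)\Big|\le\sqrt{L\sum_{l\le i}\psi_l(o_l)^2}+LM. \tag{1}$$

Each $\psi_i$ is known before $o_i$ is drawn. A pair whose set becomes empty is not played again during the call.

The constraints are linear in $P$. They treat all unvisited states alike, so these can be merged with the dummy state. Step 1 therefore solves linear programs of size polynomial in $n$. The inequalities below leave enough slack to round their coefficients to polynomial precision.

### 5.2 Shortfall and rejection guarantees

Our main technical result makes no probabilistic assumption (proof in App. B).

**Theorem 4.** *For any sequence of outcomes, if ScTest completes $N\le n$ rounds using $k$ distinct pairs, then $-\sum_{i<N}z_i\lesssim kL^{13}$.*

The proof uses a feedback argument. Old values nearly satisfy the Bellman inequality in one direction, and current values satisfy it in the other, up to the estimation error. Their difference is thus close to a nonnegative supermartingale, and its fluctuations are bounded by the estimation error. Conversely, the estimation error is bounded by a small multiple of these fluctuations, plus a polylogarithmic cost per pair.

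**Lemma 5.** *There is a numerical constant $C_1\ge2$ with the following property. Suppose a call has made at most $n$ steps, and $\bar K\ge1$ bounds $\sum_s(|\mathcal A_s|-1)$ over the states in which it has acted. Then, over these steps,*
$$\sum_t(\rho-r_t)\le C_1\bar KL^{14}/\lambda .$$

*Proof.* By the safeguard, the initial forced moves and each complete or partial excursion have a sum of $r_t-\rho$ of at least $-L/\lambda$. So no outcome is clipped from below, and each complete excursion has $G\ge(L/\lambda)(z-1/n)$. The shortfall is therefore at most $(L/\lambda)(3-\sum_iz_i)$. Apply Thm. 4 with $k\le2\bar K$. ∎

Asm. 1 is needed only to rule out false rejections (proof in App. C).

**Lemma 6.** *Under Asm. 1, if $\rho\le g-2\lambda c$, then given the history before the call, ScTest rejects within $n$ steps with probability at most $\delta/n^3$.*

## 6. Learning with SCOUT

SCOUT (Fig. 2) maintains an upper estimate $U$ of $g$. At time $t\ge3$, let $n$ be the power of two with $n<t\le2n$, and let $\bar K$ be the least power of two with $\bar K\ge K_t$. A *stage* is a maximal period during which $(n,\bar K)$ is constant.

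> **Input:** $c,\delta$.
>
> Set $U=1$ and play two arbitrary steps.
>
> **For** each stage, set $\lambda=L^7\sqrt{\bar K/(cn)}$ and $b=C_1\lambda c$, and repeat until the stage ends:
>
> 1. If $U<2b$, play arbitrarily.
> 2. Otherwise, run a fresh copy of ScTest$(n,\lambda,U-2b)$ until it rejects or the stage ends. If it rejects, set $U\leftarrow U-b$.

*Figure 2. Algorithm SCOUT.*

A call is made only when $2b\le U\le1$. Its parameters are therefore admissible, and $\bar K\le n$. In particular, the computation at time $t$ is polynomial in $t$.

**Theorem 7.** *Under Asm. 1, with probability at least $1-\delta$, the regret of SCOUT satisfies, for all $T\ge1$ simultaneously,*
$$\Delta(T)\lesssim\sqrt{c\,K_T\,T}\;\ln^7(2T/\delta).$$

*Proof.* We firs show that $U\ge g$ at all times, with probability at least $1-\delta$. A rejection can break this inequality only if $U-b<g$. In that case the target satisfies $U-2b\le g-2\lambda c$, so Lem. 6 applies. For a given $n$, at most $J+1$ stages contain a call. There are at most $\sqrt n$ rejections, since each lowers $U$ by $b\ge1/\sqrt n$. Hence there are at most $n^2$ calls, and the total failure probability is at most $\sum_{J\ge1}2^{-J}\delta=\delta$.

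After $t$ steps, let $Z=Ut-\sum_{l\le t}r_l$. On the event above, $\Delta(t)\le Z$.

The choice of $\lambda$ makes the budget in Lem. 5 equal to $bn$. So $\ell$ steps of a call increase $Z$ by at most $bn+2b\ell$. A rejection then decreases $Z$ by $bt\ge bn$, which repays the budget of that call. An arbitrary step increases $Z$ by at most $2b$. A stage has at most $n$ steps and at most one call that does not reject, so any initial part of it increases $Z$ by at most
$$3bn=3C_1L^7\sqrt{c\bar Kn}.$$
The stages up to time $T$ correspond to distinct pairs of powers of two with $n<T$ and $\bar K\le2K_T$. Summing the two geometric series, and adding $2$ for the first two steps, proves the claim. ∎

In the setting of SCAL (Ex. 1), Thm. 7 replaces $c\sqrt{\Gamma SAT}$ by $\sqrt{cKT}$, with no additive term. If only $m$ states offer a choice, the regret is $\widetilde O(\sqrt{cmAT})$, however many other states there are. The same bound holds in Ex. 2, where every state may have $A$ actions and the observed process is not an MDP. Up to logarithms, an adversary controlling all pairs outside $\pi$ does not worsen the minimax rate.

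The next result shows that $K$ is the right parameter for every family of action sets (proof in App. D).

**Theorem 8.** *Fix a finite $\mathcal S$ with $|\mathcal S|\ge2$, any action sets with $K=\sum_s(|\mathcal A_s|-1)\ge1$, and $c\ge1$, $T\ge16$. For every algorithm, there are an initial distribution and a weakly communicating MDP on these sets, with $sp\{h^*\}=c$, such that*
$$\mathbb E\,\Delta(T)\gtrsim\min\{T,\sqrt{cKT}\}.$$

## 7. Conclusion

We showed that bias-span-constrained exploration needs the Markov property only along the policy it competes with. Its minimax regret is $\widetilde\Theta(\min\{T,\sqrt{cKT}\})$, attained in polynomial time and independent of the number of states that offer no choice.

The result has limitations. Our power of the logarithm is larger than that of SCAL. Unlike the bound of Zamir et al. (2026), ours does not adapt to low variance. The linear programs are large, and we make no claim of practical efficiency. Like SCAL, SCOUT needs to know $c$.

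## Index of the Appendix

- App. A: the Bellman inequality for excursions (Lem. 3).
- App. B: the deterministic shortfall bound (Thm. 4).
- App. C: the probability of a false rejection (Lem. 6).
- App. D: the lower bound (Thm. 8).

## A. The Bellman inequality for excursions (proof of Lem. 3)

Since $w\in[1/2,1]$, we have $h^\circ\in[0,1]$. By Lem. 2, the process $w(s_t)\exp(-\lambda\sum_{l<t}(r_l-\rho))$ is a supermartingale along an excursion that starts with $(s,\pi(s))$. Optional stopping and Fatou's lemma give
$$\mathbb E\big[e^{-\lambda G}w(s')\,\mathbf 1\{\text{the excursion ends}\}\big]\le w(s).$$

Let $\xi=\xi_s^{h^\circ}$, so that $|\xi|\le2$ and $e^{-L\xi}=e^{-Lz}w(s')/w(s)$. If $z<1$, the excursion ends and $Lz\ge\lambda G$. If $z=1$, then $e^{-L\xi}\le2e^{-L}$. Hence $P_s^*e^{-L\xi}\le1+2e^{-L}$.

For all real $y$ we have $e^{-y}\ge1-y+y^2/(2+|y|)$. For $y\le0$ this follows from the Taylor series, and for $y\ge0$ it is equivalent to $\tanh(y/2)\le y/2$. Taking $y=L\xi$ gives
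$$P_s^*\Big[\xi-\frac{L}{2+2L}\xi^2\Big]\ge-\frac{2e^{-L}}L\ge-\frac1n .$$
The claim follows because $\kappa\le L/(2+2L)$. ∎

## B. Shortfall Analysis of ScTest (proof of Thm. 4)

Sums over $i$ range over the $N\ge1$ completed rounds. At most $k$ states are played in, so the total decrease of $v$, summed over states, is at most $kJ$.

### B.1 A law for every pair

For each played pair $x$, let $P^x$ be the law recorded at its *last* play, and put $P_i=P^{x_i}$. The sets $\mathcal P(x)$ shrink, so $P^x$ satisfies every constraint imposed before that play. The last sample changes the left side of (1) by at most $2M$. Thus, for each test of $x$, each initial segment of rounds and each $0<\mu\le1/M$,
$$\Big|\sum_l\big(\psi_l(o_l)-P^x\psi_l\big)\Big|\le\mu\sum_l\psi_l(o_l)^2+\frac{3L}\mu . \tag{2}$$
The same holds for $\widetilde P_i$ on the rounds before $i$.

In expressions belonging to round $i$, $f_\tau$ means $f_{\sigma_i}^{v_\tau}$. Define
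$$\xi_i=\xi_{\sigma_i}^{v_i}(o_i),\qquad F_i=F(v_i(\sigma_i)),\qquad e_i=\big((\widetilde P_i-P_i)f_i\big)_+,$$
$$q_{i,j}=d_{i,j}(\sigma_{i+1})-d_{i,j}(\sigma_i),\qquad \chi_{i,j}=\chi\big(d_{i,j}(\sigma_i),d_{i,j}(\sigma_{i+1})\big),$$
$$E=\sum_ie_i,\qquad W=\sum_i(F_i+\kappa\xi_i^2),\qquad X=\sum_{i,j}\chi_{i,j}.$$
Note that $f_{\langle i\rangle_j}(o_i)=\varphi(\xi_i+q_{i,j})$.

We claim that
$$P_if_i\ge F_i-\frac{11}n-e_i,\qquad P_if_\tau\le3F(v_\tau(\sigma_i))\quad\text{for }\tau\le i. \tag{3}$$
The first inequality is the rule for choosing actions. For the second, let $s=\sigma_i$.

- If $v_\tau(s)=J$, then $f_\tau\le1\le F(J)$.
- Otherwise, $v(s)$ was lowered to $v_\tau(s)$ from some $v'\ge v_\tau$ with $v'(s)=v_\tau(s)+1/n$. At that moment $P_i$ belonged to $\mathcal P(x_i)$, so $P_if_s^{v'}<F(v'(s))-11/n$. Since $f_\tau\le f_s^{v'}+2/n$ and $F(v'(s))\le3F(v_\tau(s))$, the claim follows.

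### B.2 From payoffs to estimation errors

Apply (2) to T1 with $\mu=\kappa/8$, using $\varphi(\xi_i)^2\le4\xi_i^2$, and sum over pairs. With (3), this gives
$$\sum_i(\xi_i-\kappa\xi_i^2)\ge\sum_iF_i-11-E-\frac\kappa2\sum_i\xi_i^2-O(kL^3).$$
By telescoping,
$$\sum_i(\xi_i-z_i)=\sum_i\big(v_i(\sigma_{i+1})-v_i(\sigma_i)\big)\le J+kJ.$$
Therefore
$$\sum_iz_i\ge W/2-E-O(kL^3). \tag{4}$$
It remains to prove $E\le W/2+O(kL^{13})$.

### B.3 Bounding the fluctuations

**Lemma 9.** $X\lesssim L^2(W+E)+kL^5$.

*Proof.* Let $\Phi(y)=\int_0^y\omega$. We first show that, for $y,y'\ge0$,
$$\Phi(y)+\omega(y)(y'-y)-\Phi(y')=\int_y^{y'}(y'-u)\,|\omega'(u)|\,du\ \ge\ \frac{\chi(y,y')}{15}. \tag{5}$$
We have $|\omega'(u)|\ge e^{-u-1/n}/\min\{1,u+1/n\}$.

- If $y'\le y+1$, then $|\omega'|\ge e^{-y-2}/(y+y'+1/n)$ between $y$ and $y'$. The integral is at least $\chi/(2e^2)$.
- If $y'>y+1$, the part of the integral over $[y,y+1]$ is at least $e^{-y-2}(y'-y)/2\ge\chi/(2e^2)$.

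This proves (5).

Now fix $j$. Write $y_i=d_{i,j}(\sigma_i)$, $y_i'=d_{i,j}(\sigma_{i+1})$, $q_i=q_{i,j}$, $\omega_i=\omega(y_i)$ and $X_j=\sum_i\chi_{i,j}$. We have $y_0=0$ and $y_{i+1}\le y_i'+(v_i-v_{i+1})(\sigma_{i+1})$. Since $\Phi$ is nonnegative, increasing and $L$-Lipschitz, $\sum_i(\Phi(y_i)-\Phi(y_i'))\le kL^2$. So (5) yields
$$X_j/15\le\sum_i\omega_iq_i+kL^2 .$$

Let $\psi_i$ be the T2 function for $x_i$ and $j$. Then $\psi_i(o_i)=\omega_i\big(q_i-\kappa(2\xi_iq_i+q_i^2)\big)$. The bound $\omega(y)\le Le^{-y}$ gives $\omega_iq_i^2\le3L^2\chi_{i,j}$, and hence
$$\omega_iq_i\le\psi_i(o_i)+L\kappa\xi_i^2+\chi_{i,j}/60,\qquad \psi_i(o_i)^2\le4\omega_i^2q_i^2\le12L^3\chi_{i,j}.$$
Moreover, $e^{-y_i}F(v_{\langle i\rangle_j}(\sigma_i))=F_i$, so (3) gives
$$P_i\psi_i\le L(3F_i+11/n+e_i).$$
Apply (2) with $\mu=1/(720L^3)$ and sum over pairs. We obtain
$$X_j/15\le X_j/30+L(3W+E)+O(kL^4).$$
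Rearranging and summing over $j$ completes the proof. ∎

### B.4 Choosing truncation levels

For $\tau\ge1$, let $D_\tau=v_{\tau^-}-v_\tau\ge0$, viewed as a function of the outcome through $s'$. Large, rare values of $D_\tau$ are hard to estimate from the few samples in $I_\tau$. The next lemma charges them to later rounds, in which the same decrease is still visible.

**Lemma 10.** *Fix $x=(s,a)$ and $\Lambda\ge2$. Let $N_\tau$ be the number of plays of $x$ in $I_\tau$, and let $X^x$ be the part of $X$ coming from plays of $x$. For the indices $\tau\ge1$ with $N_\tau\ge1$, there are levels $\theta_\tau\in\Theta$ such that:*

- *(a) $\theta_\tau\ge2(v_{\tau^-}-v_i)(s)$ for every play $i\in I_\tau$ of $x$;*
- *(b) $\sum_\tau\theta_\tau\lesssim\Lambda L^5$;*
- *(c) $\sum_\tau N_\tau P^x(2D_\tau-\theta_\tau)_+\lesssim(L/\Lambda)(X^x+L^3)$.*

*Proof.* For a dyadic interval $I\subseteq[0,n)$, let $\mathrm{fall}(I)$ be the decrease of $v_i(s)$ between its first and last completed rounds. Summing level by level gives $\sum_I\mathrm{fall}(I)\le J(J+1)$.

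Call $\tau$ *late in* a dyadic interval $I\supseteq I_\tau$ if $I$ contains fewer than $\Lambda N_\tau$ plays of $x$ at rounds $\ge\tau$. Let $I_\tau^+$ be the shortest such interval in which $\tau$ is not late. Since $\tau$ is late in $I_\tau$, the interval $I_\tau^+$ strictly contains $I_\tau$, and so it contains $\tau^-$. Put
$$\theta_\tau=\min\{2J,\ 4J\,\mathrm{fall}(I_\tau^+)+2/n\},$$
and put $\theta_\tau=2J$ if $I_\tau^+$ does not exist. Property (a) is immediate.

*Proof of (b).* Fix $I$ and a level. Each late block of that level contains more than a fraction $1/\Lambda$ of the plays remaining in $I$, so there are at most $1+\Lambda\ln n$ such blocks. Over all levels, $O(\Lambda L^2)$ indices are late in $I$. Every $\tau$ is late either in $[0,n)$ or in one half of $I_\tau^+$. Hence
$$\sum_\tau\theta_\tau\lesssim1+\Lambda L^2\Big(J+J\sum_I\mathrm{fall}(I)\Big)\lesssim\Lambda L^5 .$$

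*Proof of (c).* Terms with $\theta_\tau=2J$ vanish. For any other $\tau$, the interval $I_\tau^+$ has some length $2^l$ and has fall below $1$. Each play $i\ge\tau$ of $x$ in $I_\tau^+$ satisfies $d_{i,l}(s)\le1$ and $\theta_\tau\ge4d_{i,l}(s)+2/n$. There are at least $\Lambda N_\tau$ such plays, so
$$N_\tau P^x(2D_\tau-\theta_\tau)_+\le\frac2\Lambda\sum_{\text{such }i}P^x\big(D_\tau-2d_{i,l}(s)-1/n\big)_+ .$$

Fix $i$, $l$ and the level of $\tau$. The intervals $(\tau^-,\tau]$ that occur are disjoint subsets of $(\langle i\rangle_l,i]$, so $\sum_\tau D_\tau\le d_{i,l}$. For $u\ge0$, it follows that $\sum_\tau(D_\tau-u)_+\le(d_{i,l}-u)_+$.

Next, $(y'-2y-1/n)_+\le3e\,\chi(y,y')$ whenever $y\le1$. Indeed, if the left side is positive, then $y+y'+1/n\le3(y'-y)$.

Summing over the $J$ possible levels of $\tau$, the left side of (c) is at most a constant times
$$\frac L\Lambda\sum_l\sum_{i:\,x_i=x}P^x\chi\big(d_{i,l}(s),d_{i,l}(\cdot)\big).$$
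Inequality (2) for T3, with $\mu=1/L$, bounds the double sum by $2X^x+6L^3$. ∎

### B.5 Bounding the estimation errors

**Lemma 11.** *For every $\epsilon\in(0,1]$, $\;E\lesssim\epsilon W+\epsilon X/L^2+kL^{13}/\epsilon^2$.*

*Proof.* Let $\psi$ be the fixed function in a T4 or T5 test of $x$ on $I_\tau$. Let $R$ be an initial segment of the plays of $x$ in $I_\tau$, and let $0<\mu\le1/M$. At the $(m+1)$-th round $i$ of $R$, both $\widetilde P_i$ and $P^x$ satisfy (2) on the first $m$ samples. Subtract these two inequalities, divide by $m$ and sum over $m$. The first round of $R$ contributes at most $2M$. This gives
$$\sum_{i\in R}\big|(\widetilde P_i-P^x)\psi\big|\lesssim L\Big(\mu\sum_{i\in R}\psi(o_i)^2+\frac L\mu\Big). \tag{6}$$

For round $i$, with $s=\sigma_i$, the indices $\tau$ with $i\in I_\tau$ form the chain $i,i^-,i^{--},\dots,0$. The *anchor* $\alpha(i)$ is the smallest member with $\lceil v_\tau(s)\rceil=\lceil v_i(s)\rceil$. The larger members are the *links* of $i$. Then
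$$f_i=f_{\alpha(i)}+\sum_{\text{links }\tau}(f_\tau-f_{\tau^-}).$$
Fix $x$ and $\tau$. Since $v(s)$ is nonincreasing, the plays of $x$ with anchor $\tau$ form an initial segment of its plays in $I_\tau$. So do the plays with link $\tau$. Thus (6) applies to both.

*Anchors.* A nonzero $\tau$ can be an anchor at $s$ only if $\lceil v(s)\rceil$ decreases between rounds $\tau^-$ and $\tau$. This happens at most $J$ times per level, so each pair has at most $J^2+1$ anchors.

If $\alpha(i)$ has level $j$, then $d_{i,j}(s)\le1$, so $q_{i,j}^2\le3eL\chi_{i,j}$. Therefore
$$f_{\alpha(i)}(o_i)^2\le4(\xi_i+q_{i,j})^2\lesssim\xi_i^2+L\chi_{i,j}.$$
Use (6) with $\mu=\epsilon/L^4$, together with $\sum_i\xi_i^2\le360L^2W$. The anchors contribute to $E$ at most a constant times
$$\epsilon W+\epsilon X/L^2+kL^8/\epsilon .$$

*Links.* Take $\theta=\theta_\tau$ from Lem. 10 with $\Lambda=2L^3/\epsilon$, and let $\psi=[f_\tau-f_{\tau^-}]_\theta$. Since $0\le\varphi'\le2$, property (a) gives
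$$-2D_\tau(s')\le f_\tau-f_{\tau^-}\le2D_\tau(s)\le\theta .$$
Consequently,
$$(\widetilde P_i-P^x)(f_\tau-f_{\tau^-})\le(\widetilde P_i-P^x)\psi+P^x(2D_\tau-\theta)_+ . \tag{7}$$
By property (c), the last terms of (7) sum, over all pairs and links, to $O(\epsilon X/L^2+kL)$.

For the first terms, let the link $\tau$ have level $j$. Then $d_{i,j}(s)\le d_{i,j+1}(s)\le\min\{1,\theta\}$. For any $y\le\min\{1,\theta\}$ and $q=y'-y$, we have $y+y'+1/n\le3\theta+|q|$, and hence $\min\{\theta^2,q^2\}\le4e\,\theta\chi(y,y')$. It follows that
$$\psi(o_i)^2\le\min\{\theta^2,\,4(q_{i,j+1}-q_{i,j})^2\}\lesssim\theta\,(\chi_{i,j}+\chi_{i,j+1}).$$
Use (6) with $\mu=\epsilon/(L^3\theta)$. Each $\chi_{i,j}$ appears at most twice. By property (b), the first terms of (7) sum to at most a constant times
$$\frac{\epsilon X}{L^2}+\frac{L^5}\epsilon\sum_{x,\tau}\theta_\tau\lesssim\frac{\epsilon X}{L^2}+\frac{kL^{13}}{\epsilon^2}.$$
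Adding the contributions of anchors and links proves the lemma. ∎

### B.6 Completing the bound

Lem. 9 and Lem. 11 give $E\le C\epsilon(W+E)+CkL^{13}/\epsilon^2$ for a numerical constant $C\ge1$. Choosing $\epsilon=1/(3C)$ yields $E\le W/2+O(kL^{13})$. Substituting into (4) proves Thm. 4. ∎

## C. False Rejections (proof of Lem. 6)

Consider a copy of the call that is never interrupted and ignores the safeguard. It coincides with the actual call until that call stops. If an excursion never ends, there are no further rounds.

### C.1 The laws of $\pi$ are retained

Take a test of a pair $(s,\pi(s))$, rescaled so that $M=1$. Let $Y=\sum_l(\psi_l(o_l)-P_s^*\psi_l)$, $V=\sum_lP_s^*\psi_l^2$ and $Q=\sum_l\psi_l(o_l)^2$, where the sums run over the rounds so far.

We have $e^u\le1+u+u^2$ on $[-1,1]$ and $e^{-u}\le1-u/2$ on $[0,1]$. Hence $\exp(\mu Y-\mu^2V)$, for $|\mu|\le1$, and $\exp(V/2-Q)$ are supermartingales.

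Put $\ell=L/16$. By Ville's inequality, with probability at least $1-(2J+3)e^{-\ell}$, at all times and for all $\mu\in\{1,1/2,\dots,2^{-J}\}$,
$$|Y|\le\mu(2Q+2\ell)+\ell/\mu .$$
Since $Q\le n$, one such $\mu$ lies between $\frac12\min\{1,\sqrt{\ell/Q}\}$ and $\min\{1,\sqrt{\ell/Q}\}$. For it, $|Y|\le4\sqrt{\ell Q}+4\ell$, which implies (1).

Index the pairs by the order of their first play. There are at most $n$ pairs, each with at most $n^6$ tests, and $2J+3\le n^3$. So, except with probability $n^{10}e^{-\ell}\le\delta/n^6$, we have $P_s^*\in\mathcal P(s,\pi(s))$ for all decision states throughout the call.

### C.2 Step 1 does not reject

On this event we show by induction that $v\ge h^\circ$. This holds initially because $J\ge1$. Suppose step 1 is executed at $s$.

- If $v(s)\ge h^\circ(s)+1/n$, then $v(s)>0$, and lowering it preserves the inequality.
- Otherwise $\xi_s^v\ge\xi_s^{h^\circ}-1/n$ and $v(s)\le2$. Lem. 3 gives
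$$P_s^*f_s^v\ge-3/n\ge F(v(s))-11/n,$$
so the loop ends without lowering or rejecting.

### C.3 The safeguard does not reject

Suppose the safeguard fires. At most one of the steps it counts is unforced, so some run of consecutive forced moves has a sum of $r_t-\rho$ below $2-L/\lambda$. Along this run, the supermartingale of App. A, started at the first step of the run, exceeds $e^{L-2\lambda}/2\ge e^{L-1}/2$. By Ville's inequality and a union bound over $n$ starting times, this has probability at most $6ne^{-L}$.

The total probability of rejection is at most $\delta/n^6+6ne^{-L}\le\delta/n^3$. ∎

## D. Lower Bound (proof of Thm. 8)

We adapt the two-state construction of Jaksch et al. (2010). Let $s_+$ be a state with the fewest actions, so that $K'=\sum_{s\ne s_+}(|\mathcal A_s|-1)\ge K/2$. Define a distribution on $\mathcal S\setminus\{s_+\}$ by $\nu(s)=(|\mathcal A_s|-1)/K'$, and put
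$$p=\frac1{2c},\qquad m=\lfloor T/16\rfloor,\qquad \varepsilon=\min\Big\{1,\sqrt{\frac{K'}{16mp}}\Big\}.$$
For each $s\ne s_+$, draw a special action $a_s^*$ uniformly and independently. The initial state is drawn from $\nu$, and the dynamics are as follows.

- In $s\ne s_+$, the reward is $0$. The next state is $s_+$ with probability $p$ under $a_s^*$, and with probability $(1-\varepsilon)p$ under other actions. Otherwise it is drawn from $\nu$.
- In $s_+$, the reward is $1$. With probability $p$ the next state is drawn from $\nu$, and otherwise it is $s_+$.

This MDP is weakly communicating, with $g^*=1/2$ and $h^*=c\,\mathbf 1\{s=s_+\}$ up to a constant. Call a step outside $s_+$ a *trial*, and call a trial that does not use the special action a *mistake*. Each mistake has Bellman gap $\varepsilon/2$, and $h^*$ is minimal at the initial state. So $\mathbb E\Delta(T)$ is at least $\varepsilon/2$ times the expected number of mistakes up to time $T$.

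Fix a trial $i\le m$, a state $s$ with $\nu(s)>0$, and the special actions of the other states. Let $\mathbb P_a$ be the law of the history before trial $i$ when $a_s^*=a$. Let $\mathbb P_0$ be this law when $s$ has no special action. The states of successive trials are independent draws from $\nu$, so the chain rule gives
$$\frac1{|\mathcal A_s|}\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{m\,\nu(s)}{|\mathcal A_s|}\,\mathrm{kl}\big((1-\varepsilon)p,\,p\big)\le\frac{2m\varepsilon^2p}{K'}\le\frac18 .$$
By Pinsker's and Jensen's inequalities, the agent picks $a_s^*$ at trial $i$, given that this trial is in $s$, with probability at most $1/|\mathcal A_s|+1/4\le3/4$. The first $m$ trials therefore contain at least $m/4$ mistakes in expectation.

These trials take at most $2m$ steps in expectation, so they are unfinished at time $T$ with probability at most $1/8$. At least $m/8$ mistakes thus occur by time $T$ in expectation, and
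$$\mathbb E\Delta(T)\ge\frac{\varepsilon m}{16}=\frac1{16}\min\Big\{m,\sqrt{cK'm/8}\Big\}\gtrsim\min\{T,\sqrt{cKT}\}.$$
This is an average over the special actions, so it holds for at least one choice of them. ∎
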